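# The information-computation gap for Gaussian Graphical Models opens at κ = 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Gaussian Graphical Model (GGM) on $p$ variables, with degree $d$, whose nonzero partial correlations have magnitude at least $\kappa$. Exhaustive search identifies its graph from $O(d\log p/\kappa^2)$ samples, however ill-conditioned the model is. We ask for which $\kappa$ efficient algorithms can come within a polynomial of this bound.

For the problem of distinguishing a given model from models with a different graph, we show that the threshold is exactly $\kappa=1/2$. If $\kappa\ge 1/2$, a polynomial-time test needs only $\mathrm{poly}(d,\log p)$ samples, with no condition number assumption. The reason is that positive definiteness forces the graph to have treewidth $\mathrm{poly}(d)$. If $\kappa<1/2$, by however small a margin, we construct instances with $d=\mathrm{polylog}(p)$ on which polynomials of degree $d^{1-\varepsilon}$ fail even with $\exp(d^{\Omega(1)})$ samples. Support estimation has the same transition point, since it is efficiently solvable from $\mathrm{poly}(d)\log p$ samples for each fixed $\kappa>1/2$.

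## 1 Introduction

A statistical problem has an *information-computation gap* when efficient algorithms need many more samples than exhaustive search. For sparse precision matrices, the standard example is a Gaussian relative of planted clique.

**Problem 1.1** (Planted clique in a precision matrix)**.** Decide whether samples come from $\mathcal N(0,\mathrm{Id}_p)$ or from $\mathcal N(0,(\mathrm{Id}_p+ww^\top)^{-1})$, where $w$ is a random vector with $d$ entries $\pm1$ and all other entries zero.

Up to logarithmic factors, exhaustive search solves this problem with $d$ samples, while low-degree polynomials need $d^2$ [KKMR24, BDT24]. This loss is only polynomial. For general ill-conditioned sparse models, no efficient algorithm with any polynomial loss is known. We determine, in terms of the edge strength alone, when the loss is polynomial and when it is not.

### 1.1 Model

The graph of a positive definite matrix $\Theta\in\mathbb R^{p\times p}$ has an edge $ij$ whenever $i\ne j$ and $\Theta_{ij}\neq0$.

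**Definition 1.2.** The class $\mathcal G(p,d,\kappa)$ consists of the positive definite $\Theta$ whose graph has maximum degree at most $d$ and which satisfy
$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{for every edge } ij.$$

We make no assumption on eigenvalues. Running times count real arithmetic operations.

### 1.2 Overview of techniques

**Strong edges.** When $\kappa\ge1/2$, every induced cycle must have a prescribed sign, and the extended Dynkin diagram $\tilde E_6$ cannot be an induced subgraph. We deduce that breadth-first search cuts the graph into a tree of small bags. Such a model can be whitened in a way that preserves sparsity, after which an entrywise covariance test suffices.

**Weaker edges.** Any slack below $1/2$ lets us embed an arbitrary linear circuit in a GGM. We choose a random circuit in which the sum of $k$ hidden outputs essentially equals the sum of $K\gg k$ hidden inputs. Adding a clique on those outputs is a sparse change to the precision matrix. In whitened coordinates, however, the change is spread over $K$ variables. The circuit has many layers, and each increases the size of the hidden set by a fixed power.

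### 1.3 Problem and goals

We study the worst-case form of the problem posed by Russo [Rus21, Problem 1.4].

**Problem 1.3** (GGM distinguishing problem)**.** We are given $\Theta\in\mathcal G(p,d,\kappa)$ and $m$ samples from $\mathcal N(0,\Theta'^{-1})$, where $\Theta'\in\mathcal G(p,d,\kappa)$ is unknown. Decide between
$$H_0:\ \Theta'=\Theta,\qquad\qquad H_1:\ \Theta'\text{ and }\Theta\text{ have different graphs}.$$

*Support estimation* asks for the graph of $\Theta'$ from the samples alone, and is at least as hard.

Russo found no gap for well-conditioned or diagonally dominant nulls. He asked which other classes are free of a gap, and whether a random ill-conditioned null can exhibit one. Behind both questions is the following.

**Question 1.4.** For which $\kappa$ can these problems be solved efficiently from $\mathrm{poly}(d,\log p)$ samples?

### 1.4 Organization and summary of results

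Section 2 collects tools and Section 3 reviews earlier work. Section 4 proves the main result.

**Theorem 1.5** (Theorems 4.3 and 4.4, *informal*)**.** *Problem 1.3 has a sharp threshold at $\kappa=1/2$.*

1. *If $\kappa\ge1/2$, it is solvable in polynomial time from $O(d^{16}\log^3p)$ samples.*
2. *If $\kappa<1/2$, then for every $\varepsilon>0$ there are random instances with $d=\mathrm{polylog}(p)$ on which polynomials of degree $d^{1-\varepsilon}$ fail with $\exp(d^{\Omega(1)})$ samples. Exhaustive search solves the same instances with $O(d\log p)$ samples.*

The transition has no critical window: the first part includes $\kappa=1/2$, and the second allows $\kappa$ to approach $1/2$ arbitrarily fast. The second part is an unconditional theorem about polynomials. Reading it as a lower bound on the running time of all algorithms requires the low-degree heuristic.

The first part rests on a fact about matrices.

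**Theorem 1.6** (Theorem 4.2, *informal*)**.** *The graph of every matrix in $\mathcal G(p,d,1/2)$ has treewidth $O(d^7)$.*

Section 5 turns to support estimation, which inherits the hard instances above.

**Theorem 1.7** (Theorem 5.1, *informal*)**.** *For each fixed $\kappa>1/2$, support estimation is solvable in polynomial time from $d^{O(1)}\log p$ samples.*

We do not settle support estimation at the single value $\kappa=1/2$.

## 2 Techniques

### 2.1 Low degree likelihood ratio

Let $\bar L$ be the likelihood ratio of an alternative law $\mathbb P_1$ to a null law $\mathbb P_0$. Let $\mathcal V\subset L^2(\mathbb P_0)$ be a finite-dimensional space of test functions containing the constants, and let $\bar L^{\mathcal V}$ be the projection of $\bar L$ onto $\mathcal V$. By Cauchy–Schwarz,
$$|\mathbb E_1f-\mathbb E_0f|^2\le\big(\|\bar L^{\mathcal V}\|^2-1\big)\operatorname{Var}_0f\qquad(f\in\mathcal V).\tag{2.1}$$
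So if $\|\bar L^{\mathcal V}\|^2=1+o(1)$, no function in $\mathcal V$ separates the hypotheses, even weakly.

Failure of polynomials of degree $D\gg\log p$ is commonly taken as evidence against algorithms running in time $\exp(D/\mathrm{polylog}\,p)$ [Hop18, KWB19]. This heuristic has known exceptions [HW20, JV26].

We need a standard formula for negative spikes (see [BKW20]).

**Fact 2.1.** *For $z\in\mathbb R^p$, put $\hat z=z/\sqrt{1+\|z\|^2}$. Let $G_z$ be the likelihood ratio of $m$ samples from $\mathcal N(0,(\mathrm{Id}+zz^\top)^{-1})$ to $m$ standard Gaussian samples. The projections onto polynomials of total degree at most $D$ satisfy*
$$\langle G_z^{\le D},G_{z'}^{\le D}\rangle=\varphi(\langle\hat z,\hat z'\rangle),\qquad\varphi(t)=\sum_{0\le j\le D/2}\binom{m/2+j-1}{j}t^{2j}.$$

*Proof.* Gaussian integration gives
$$\langle G_z,G_{z'}\rangle=\left(\frac{(1+\|z\|^2)(1+\|z'\|^2)}{\det(\mathrm{Id}+zz^\top+z'z'^\top)}\right)^{m/2}=(1-\langle\hat z,\hat z'\rangle^2)^{-m/2}.$$
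The Ornstein–Uhlenbeck operator $U_s$ turns the covariance $\mathrm{Id}-\hat z\hat z^\top$ into $\mathrm{Id}-s^2\hat z\hat z^\top$. Hence $\langle U_sG_z,G_{z'}\rangle=(1-s^2\langle\hat z,\hat z'\rangle^2)^{-m/2}$. The coefficient of $s^i$ is the inner product of the degree-$i$ Hermite components. □

### 2.2 Covariance tests

Let $\hat M$ be the empirical covariance of $m$ samples from $\mathcal N(0,M)$ in $\mathbb R^p$. The next fact follows from [Wai19, Theorem 6.1] and a union bound.

**Fact 2.2.** *There is a constant $C$ such that the following holds with probability at least $1-1/p$. For every $U\subseteq[p]$ with $\eta_U:=C\sqrt{|U|\log p/m}\le1$,*
$$(1-\eta_U)M_{UU}\preceq\hat M_{UU}\preceq(1+\eta_U)M_{UU}.$$

**Lemma 2.3.** *Let $M_0$ have unit diagonal, and let $\eta\in(0,1]$. Consider the test that accepts when $\|\hat M-M_0\|_{\max}\le\eta/2$. With $O(\eta^{-2}\log p)$ samples and probability at least $1-1/p$, it accepts if $M=M_0$ and rejects if $\|M-M_0\|_{\max}\ge\eta$.*

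*Proof.* By Fact 2.2 we may assume $|\hat M_{ij}-M_{ij}|\le\frac\eta8\sqrt{M_{ii}M_{jj}}$ for all $i,j$. This gives the first claim. If the test accepts, then $M_{ii}\le(1+\eta/2)/(1-\eta/8)\le2$ for all $i$, and so $\|M-M_0\|_{\max}\le3\eta/4$. □

## 3 Related work

### 3.1 GGM: information-theoretic bounds

Wang, Wainwright and Ramchandran [WWR10] proved lower bounds that depend only on $p$, $d$ and $\kappa$. Misra, Vuffray and Lokhov gave an upper bound in the same parameters.

**Theorem 3.1** ([MVL20, Theorem 1])**.** *The graph of any $\Theta\in\mathcal G(p,d,\kappa)$ can be recovered with probability $1-\delta$ from $O(\kappa^{-2}(d\log p+\log(1/\delta)))$ samples, by a search over $p^{O(d)}$ candidate sets.*

### 3.2 GGM: efficient algorithms and gaps

Attractive and walk-summable models can be learned efficiently without condition number bounds [KKMM20]. The class $\mathcal G(p,d,1/2)$ is not contained in either family, as Problem 1.1 shows.

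The closest earlier work is that of Kelner, Koehler, Meka and Rohatgi. In [KKMR24] they use a negative spike to give low-degree evidence that $d^{2-\varepsilon}\log p$ samples are necessary at constant $\kappa$. They match this for testing against the empty graph, and leave open whether the general gap is larger. This is the strongest published lower bound we know of. Our perturbation is also a negative spike, applied to a different null.

In [KKMR21] the same authors construct sparse preconditioners for regression on models of small treewidth, and prove lower bounds for the preconditioned Lasso using grid-like models. Theorem 4.3 uses their preconditioning idea.

### 3.3 Combinatorial ingredients

When all edge weights equal $\pm1/2$, our matrices correspond to signed graphs with least eigenvalue above $-2$. These are described by root systems [CGSS76]. That classification does not cover arbitrary real weights.

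The sign condition on induced cycles, and the fact that it excludes prisms, belong to the theory of odd-signable graphs [CCKV99]. Once Lemma 4.1 is known, a treewidth bound depending only on $d$ follows from [ACD+24]. We give a short proof of a polynomial bound using layering partitions [BCD99]. That $\kappa\ge1/\sqrt2$ forces a disjoint union of cliques is noted in [Jon21].

The lower bound uses a matching-vector code [Efr09, DGY11]. It hides a sparse dependency in a random table, in the spirit of [ABW10].

## 4 Proofs of results

### 4.1 The graph of a model with κ ≥ 1/2

A *long claw* is the seven-vertex tree formed by three paths of length two with a common endpoint. A *prism* consists of two disjoint triangles joined by three vertex-disjoint paths, with no other edges.

**Lemma 4.1.** *The graph of $\Theta\in\mathcal G(p,d,1/2)$ has no induced long claw and no induced prism.*

*Proof.* Rescale $\Theta$ to unit diagonal. Give the edge $ij$ the sign of $-\Theta_{ij}$, and give a cycle the product of its edge signs.

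Suppose an induced subgraph is a tree or a positive cycle. After changing the signs of some coordinates, we have $\Theta_{ij}\le-1/2$ on all its edges. Every nonzero $x\ge0$ supported on it then satisfies
$$0<x^\top\Theta x\le\sum_ix_i^2-\sum_{\text{edges }ij}x_ix_j.$$
On a long claw, put $3$ at the center, $2$ at its neighbors and $1$ at the leaves. The right side is $24-24=0$, a contradiction. On a cycle, the all-ones vector gives the same contradiction. So every induced cycle, including every triangle, is negative.

An induced prism contains five induced cycles: its two triangles, and one for each pair of paths. These cover every edge exactly twice, so the product of their signs is $+1$. But that product also equals $(-1)^5$. □

**Theorem 4.2.** *Let $G$ be the graph of $\Theta\in\mathcal G(p,d,1/2)$. In polynomial time one can partition its vertices into bags of size at most $2(d+1)^7$, such that the adjacency graph of the bags is a forest.*

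*Proof.* We may assume that $G$ is connected. Fix a root, and let the *level* of a vertex be its distance from the root. Put two vertices of level $n$ in the same bag when they are joined by a path within levels $\ge n$.

An edge within a level lies inside a bag. The level-$(n-1)$ neighbors of a level-$n$ bag are connected within levels $\ge n-1$, so they lie in a single bag. The bags therefore form a tree.

We claim that no bag contains three vertices at pairwise distance at least $8$ in $G$. Each bag is then covered by two balls of radius $7$, which proves the theorem.

Suppose $v_1,v_2,v_3$ are such vertices, at level $n$. Then $n\ge4$. Choose paths $v_i,v_i^1,v_i^2,v_i^3$ with $v_i^j$ at level $n-j$, and let $Q_i=\{v_i^1,v_i^2,v_i^3\}$. The sets $Q_i$ are disjoint, with no edges between them.

Let $O$ be the component of the levels $\ge n$ that contains the $v_i$. Let $I$ be the set of vertices of level at most $n-4$. Both sets are connected, and there are no edges between them. Within $Q_i$, the vertex $v_i^1$ is the only one with neighbors in $O$, and $v_i^3$ is the only one with neighbors in $I$.

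Work in the subgraph induced by $O\cup Q_1\cup Q_2\cup Q_3$. Let $P$ be a shortest path from $v_1^3$ to $v_2^3$. It contains $Q_1$ and $Q_2$, and avoids $v_3^2$ and $v_3^3$. Let $P'$ be a shortest path from $v_3^3$ to the set of vertices having a neighbor on $P$, and let $z$ be its last vertex. Then $P'$ is disjoint from $P$, only $z$ has neighbors on $P$, and $z\ne v_3^3$. Each neighbor of $z$ on $P$ is at least two steps from both ends of $P$. There are three cases.

- If $z$ has exactly one neighbor on $P$, that neighbor is the center of an induced long claw.
- If $z$ has two nonadjacent neighbors on $P$, then $z\ne v_3^2$, so $P'$ has length at least two. Delete the part of $P$ strictly between the first and last neighbors of $z$. Now $z$ is the center of an induced long claw.
- Otherwise $z$ has exactly two neighbors on $P$, and they are adjacent.

By Lemma 4.1 the third case holds. Again $z\neq v_3^2$, so $P'$ contains $Q_3$. Thus $P\cup P'$ induces a triangle in $O\cup\{v_1^1,v_2^1,v_3^1\}$, with three attached paths ending in the $Q_i$.

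Apply the same argument to $I$, with each $Q_i$ reversed. It gives a triangle in $I\cup\{v_1^3,v_2^3,v_3^3\}$, with three attached paths ending in the reversed $Q_i$. The union of the two structures is an induced prism, contradicting Lemma 4.1. □

### 4.2 An efficient distinguisher for κ ≥ 1/2

**Theorem 4.3.** *For $\kappa\ge1/2$, Problem 1.3 is solvable in polynomial time from $O(d^{16}\log^3p)$ samples, with error probability at most $1/p$.*

*Proof.* Write $\Sigma=\Theta^{-1}$ and $\Sigma'=\Theta'^{-1}$, and compute the forest of bags of $\Theta$. Order the variables recursively as follows. In each tree, first list a bag whose removal leaves subtrees with at most half as many bags, and then recurse on those subtrees. Let $\Sigma=RR^\top$ be the lower triangular Cholesky factorization in this order.

The entry $R_{ij}$ is proportional to the null covariance of $X_i$ and $X_j$, conditioned on all variables before $j$. Suppose the bag of $j$ was chosen while processing a subtree $\mathcal T$. All bags outside $\mathcal T$ and adjacent to it come earlier. By the Markov property, $R_{ij}=0$ unless $i$ lies in a bag of $\mathcal T$. Each $i$ lies in at most $1+\log_2p$ processed subtrees. So every row of $R$ has at most
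$$s=2(d+1)^7(1+\log_2p)$$
nonzero entries.

Apply Lemma 2.3 to the vectors $R^{-1}X$, with $M_0=\mathrm{Id}$ and $\eta=1/(16(d+1)s)$. This uses the stated number of samples, and it accepts under $H_0$. It remains to show that the two graphs agree whenever $\|R^{-1}\Sigma'R^{-\top}-\mathrm{Id}\|_{\max}<\eta$.

If $w$ has at most $d+1$ nonzero entries, then $R^\top w$ has at most $(d+1)s$. Hence $\|R^\top w\|_1^2\le(d+1)s\cdot w^\top\Sigma w$. Any two such vectors therefore satisfy
$$|w^\top(\Sigma'-\Sigma)w'|\le\tfrac1{16}\sqrt{w^\top\Sigma w\cdot w'^\top\Sigma w'}.\tag{4.1}$$

Take $w=\Theta e_i$ and $w'=\Theta'e_j$. Then
$$w^\top\Sigma'w'=\Theta_{ij},\qquad w^\top\Sigma w'=\Theta'_{ij},\qquad w^\top\Sigma w=\Theta_{ii}.$$
Applying (4.1) to the pair $(w',w')$ gives $w'^\top\Sigma w'\le\frac{16}{15}\Theta'_{jj}$. Consequently
$$|\Theta_{ij}-\Theta'_{ij}|\le\tfrac1{15}\sqrt{\Theta_{ii}\Theta'_{jj}}.$$
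The case $i=j$ shows that $\Theta_{ii}/\Theta'_{ii}\in[1/4,4]$. Thus
$$|\Theta_{ij}-\Theta'_{ij}|\le\tfrac2{15}\min\Big\{\sqrt{\Theta_{ii}\Theta_{jj}},\sqrt{\Theta'_{ii}\Theta'_{jj}}\Big\}.$$
Since $2/15<\kappa$, an edge of either graph is an edge of the other. □

### 4.3 Choice of null and alternative distributions for κ < 1/2

**Theorem 4.4.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and an infinite sequence of pairs $(p,d)$, with $(\log p)^{1/\varepsilon}\le d\le(\log p)^{1/c}$, such that the following holds for every $\kappa=\kappa(p)<1/2$.*

*There are laws $\mathbb P_0,\mathbb P_1$ on pairs $\Theta,\Theta'\in\mathcal G(p,d,\max\{\kappa,1/4\})$, and a fixed graph $G_0$ of maximum degree at most $8$, with these properties.*

1. *Under both laws, $\Theta$ has graph $G_0$.*
2. *Under $\mathbb P_0$ we have $\Theta'=\Theta$. Under $\mathbb P_1$ we have $\Theta'=\Theta+\mathbf 1_S\mathbf 1_S^\top$, where $S$ is an independent set of $G_0$ of size $d-3$.*
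3. *Draw $m\le\exp(d^c)$ samples from $\mathcal N(0,\Theta'^{-1})$. Then, uniformly over polynomials $f$ of degree at most $d^{1-\varepsilon}$ in the samples and the entries of $\Theta$ and $\Theta^{-1}$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

Any algorithm for Problem 1.3 or for support estimation distinguishes $\mathbb P_0$ from $\mathbb P_1$. By Theorem 3.1, $O(d\log p)$ samples suffice for this. Our proof covers a larger class of tests, which also see the whitened samples and the table from which $\Theta$ is built.

**Parameters.** We may assume $\kappa\ge1/4$. Fix an integer $r\ge6/\varepsilon$, and let $\mu$ be a prime tending to infinity. Set
$$q=\lfloor\mu^{1/3}\rfloor,\qquad L=\left\lfloor\frac{\log q}{2\log(160r)}\right\rfloor,\qquad D=\mu^{r-4}.$$
Let $a_0=r$ and $a_{\ell+1}=a_\ell+\lfloor a_\ell/r\rfloor$. For $0\le\ell\le L$, define
$$K_\ell=\mu^{a_\ell},\qquad h_\ell=20a_L(80r)^{L-\ell},\qquad\Omega_\ell=\{0,\dots,q-1\}^{h_\ell},\qquad N_\ell=|\Omega_\ell|.$$
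For $\ell<L$, let $c_\ell=\mu K_{\ell+1}/K_\ell$. Write $K=K_L$. Layer $\ell$ will contain a hidden subset of $\Omega_\ell$ of size $K_\ell$.

We have $r(1+\frac1{2r})^\ell\le a_\ell\le r2^\ell$. Hence, for some $b=b(r)>0$ and all large $\mu$,
$$K\ge\exp(\mu^b),\qquad h_\ell\le20r\sqrt q\le q,\qquad N_\ell\ge\mu^{h_\ell/4}\ge K^5.\tag{4.2}$$

**The code.** For $\ell<L$, let $\mathcal A_\ell=\mathbb F_\mu^{h_{\ell+1}+2}$ and $P_\ell=|\mathcal A_\ell|$. Associate to each $x\in\Omega_{\ell+1}$ two vectors in $\mathcal A_\ell$:
$$\alpha_x=(1,x,\|x\|^2),\qquad\beta_x=(\|x\|^2,-2x,1).$$
For $y\in\mathcal A_\ell$, define $C_y\in\mathbb R^{\Omega_{\ell+1}}$ by $C_y(x)=\mu^{-1}\cos(2\pi\langle\alpha_x,y\rangle/\mu)$.

**Lemma 4.5.** *We have $\beta_x\in\alpha_x^\perp$. If $y\in\alpha_x^\perp$, then $\sum_{t\in\mathbb F_\mu}C_{y+t\beta_x}=e_x$.*

*Proof.* We have $\langle\alpha_{x'},\beta_x\rangle=\|x-x'\|^2$. This integer is less than $q^3\le\mu$, so it vanishes modulo $\mu$ exactly when $x'=x$. At a coordinate $x'\ne x$, the cosine is summed over a full period. At the coordinate $x$, every term equals $1/\mu$. □

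**The wiring.** Given a bijection $\omega_\ell:[K_\ell]\times[c_\ell]\to[K_{\ell+1}]\times\mathbb F_\mu$, call the first coordinate of $\omega_\ell(i,a)$ the *group* of $(i,a)$.

**Lemma 4.6.** *The bijection $\omega_\ell$ can be chosen so that, for every $J\subseteq[K_\ell]$ with $|J|\le D$, at most $4r|J|$ elements of $J\times[c_\ell]$ share their group with another element of $J\times[c_\ell]$.*

*Proof.* Since $a_\ell\ge r$,
$$c_\ell\mu D/K_\ell\le\mu^{r-2-a_\ell(1-1/r)}\le K_\ell^{-1/r}.$$
Choose $\omega_\ell$ uniformly at random. Fix $J$ of size $s$, and expose the images of its $c_\ell s$ pairs one at a time. Call a pair a *repeat* if its group has already appeared. Each pair is a repeat with conditional probability at most $2\mu D/K_\ell$. So the probability of at least $2rs$ repeats is at most
$$\binom{c_\ell s}{2rs}\Big(\frac{2\mu D}{K_\ell}\Big)^{2rs}\le\Big(\frac{e\,c_\ell\mu D}{rK_\ell}\Big)^{2rs}\le K_\ell^{-2s}.$$
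A union bound over nonempty $J$ gives total probability at most $\sum_{s\ge1}K_\ell^{-s}<1$. Finally, the number of pairs that share a group is at most twice the number of repeats. □

Fix such bijections from now on.

**The table.** A *slot* is a triple $(\ell,j,a)$ with $\ell<L$, $j\in\Omega_\ell$ and $a\in[c_\ell]$. A *table* $T$ assigns a symbol in $\mathcal A_\ell$ to each slot. It defines matrices $W_\ell\in\mathbb R^{\Omega_{\ell+1}\times\Omega_\ell}$ by
$$W_\ell e_j=\sum_{a\in[c_\ell]}C_{T(\ell,j,a)}.$$
Their entries have magnitude at most $c_\ell/\mu\le K$.

Under $\mathbb P_0$, all symbols are independent and uniform. Under $\mathbb P_1$, we first draw a *secret* $\theta$, which consists of:

- independent uniform injections $\pi_\ell:[K_\ell]\to\Omega_\ell$ for $0\le\ell\le L$, with images $S_\ell$;
- for each $\ell<L$ and each group $n\in[K_{\ell+1}]$, an independent uniform vector $y_{\ell,n}\in\alpha_x^\perp$, where $x=\pi_{\ell+1}(n)$.

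We call this $x$ the *target* of the group. Whenever $\omega_\ell(i,a)=(n,t)$, we plant
$$T(\ell,\pi_\ell(i),a)=y_{\ell,n}+t\beta_{\pi_{\ell+1}(n)}.$$
The remaining symbols are independent and uniform. Lemma 4.5 gives
$$W_\ell\mathbf 1_{S_\ell}=\mathbf 1_{S_{\ell+1}}.\tag{4.3}$$

**The precision matrix.** Put $\Lambda=p^{3D}/\sqrt{1/2-\kappa}$, where $p$ is the number of variables in the circuit below. Every variable $v$ has its own independent standard Gaussian noise $g_v$.

The inputs are $Z^{(L)}_x=\Lambda^2g_x$ for $x\in\Omega_L$. For $\ell=L-1,\dots,0$, we compute $Z^{(\ell)}$ from $Z^{(\ell+1)}$ on a grid of *cells*, with rows indexed by $\Omega_{\ell+1}$ and columns by $\Omega_\ell$.

Cell $(x,j)$ receives a variable $u$ from the left and a variable $v$ from above. In the first column $u=Z_x^{(\ell+1)}$, and in the first row $v$ is omitted. The cell creates three variables:
$$u'=u+\Lambda g_{u'},\qquad v'=v+W_\ell(x,j)\,u+\Lambda g_{v'},\qquad w=-(u+v+u'+v')+g_w.$$
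It passes $u'$ to the right and $v'$ downward. We define $Z^{(\ell)}_j$ to be the last $v'$ in column $j$. We identify a cell with its set of at most five variables $\{u,v,u',v',w\}$.

Write these equations as $BX=g$, where $X$ lists all the variables. The matrix $B=B(T)$ is triangular and invertible. Set
$$\Theta=B^\top B,\qquad S=\{Z_j^{(0)}:j\in S_0\},\qquad d=K_0+3.$$
Let $\Theta'=\Theta$ under $\mathbb P_0$, and $\Theta'=\Theta+\mathbf 1_S\mathbf 1_S^\top$ under $\mathbb P_1$.

The dimension is $p=N_L+3\sum_{\ell<L}N_\ell N_{\ell+1}$. By (4.2), we have $\mu^b\le\log p\le\mu^{1/3}$ for large $\mu$. With $c=b/(2r)$, this gives the stated range of $d$, and also $\exp(d^c)\le K/2$.

**Lemma 4.7.** *Both matrices lie in $\mathcal G(p,d,\kappa)$, and properties 1 and 2 of Theorem 4.4 hold.*

*Proof.* The row of $B$ belonging to a variable $w$ is the indicator vector of its cell. Every other row is supported within a cell and has entries of magnitude at most $K/\Lambda$. Each variable appears in at most three of these other rows. Hence
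$$\Theta=\sum_{\text{cells }Q}\mathbf 1_Q\mathbf 1_Q^\top+E,\qquad\|E\|_{\max}\le\delta:=3K^2/\Lambda^2\le\tfrac12-\kappa,$$
where $E$ is supported on pairs lying in a common cell.

Let $G_0$ be the union of the cliques on the cells. Every variable lies in one or two cells, so $G_0$ has degree at most $8$. Each variable of $S$ lies in exactly one cell, and these cells are distinct. So $S$ is independent, and adding a clique on $S$ gives maximum degree at most $d$.

After this addition, every variable still lies in at most two cliques. In both matrices, diagonal entries are therefore at most $2+\delta$, while edge entries are at least $1-\delta$. Finally, $(1-\delta)/(2+\delta)\ge1/2-\delta\ge\kappa$. □

### 4.4 The low degree likelihood ratio is bounded

Given $T$, whiten each sample by setting $g=BX$. Let $\mathcal V$ be the span of the products $f_1(T)f_2(g^{(1)},\dots,g^{(m)})$, where $f_1$ depends on at most $D$ slots and $f_2$ is a polynomial of degree at most $D$.

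Each entry of $W_\ell$ is a sum of functions of single slots. A path through the circuit uses at most one entry of each $W_\ell$. So the entries of $B^{-1}$ are sums of functions of at most $L$ slots, and those of $\Theta$ and $\Theta^{-1}$ are sums of functions of at most $2L$ slots. Since $X=B^{-1}g$ and $D/(2L)\ge d^{1-\varepsilon}$, the space $\mathcal V$ contains every polynomial in property 3. By (2.1), it suffices to prove
$$\|\bar L^{\mathcal V}\|^2\le1+o(1).$$

Below, $\theta$ and $\theta'$ are independent secrets, and $I_\ell=S_\ell\cap S'_\ell$.

**Lemma 4.8.** *Under $\mathbb P_1$, conditionally on $(\theta,T)$, each whitened sample has precision matrix $\mathrm{Id}+z_\theta z_\theta^\top$, where $z_\theta$ depends only on $\theta$. Moreover,*
$$\big|\langle\hat z_\theta,\hat z_{\theta'}\rangle-|I_L|/K\big|\le3p^2/\Lambda^2.$$

*Proof.* The precision matrix of $BX$ is $\mathrm{Id}+zz^\top$, where $z$ is determined by $z^\top g=\mathbf 1_S^\top X$. Unwinding the equations of one grid gives
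$$Z^{(\ell)}_j=\sum_xW_\ell(x,j)\Big(Z_x^{(\ell+1)}+\Lambda\sum_{j'<j}g_{u'(x,j')}\Big)+\Lambda\sum_xg_{v'(x,j)}.$$
Sum over $j\in S_\ell$, apply (4.3), and iterate over the layers. The result is
$$z=\Lambda^2\mathbf 1_{S_L}+\Lambda\rho,$$
where $\mathbf 1_{S_L}$ lives on the input coordinates and $\rho$ on the others. The vector $\rho$ involves only the columns $j\in S_\ell$ of each $W_\ell$. These are fully planted, so $z$ depends only on $\theta$.

The entries of $\rho$ have magnitude at most $K^2$, so $\|\rho\|^2\le pK^4\le p^2$ by (4.2). Therefore
$$\langle\hat z_\theta,\hat z_{\theta'}\rangle=\frac{|I_L|+\Lambda^{-2}\langle\rho,\rho'\rangle}{\sqrt{(K+\zeta)(K+\zeta')}}$$
for some $\zeta,\zeta'\in[0,2p^2/\Lambda^2]$. The bound follows. □

We next compute the contribution of the table. Given $\theta$, its likelihood ratio is the product, over planted slots $e$, of $P_\ell\mathbf 1[T(e)=\theta(e)]$. Here $\theta(e)$ is the planted symbol and $\ell$ is the layer of $e$.

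Expand each factor around its mean $1$. The projections of two such likelihood ratios onto the span of functions of at most $D$ slots then have inner product
$$\Psi=\sum_{|F|\le D}\ \prod_{e\in F}\psi_e,\qquad\psi_e=P_\ell\mathbf 1[\theta(e)=\theta'(e)]-1.$$
The sum is over sets $F$ of slots planted by both secrets.

**Lemma 4.9.** *Conditionally on all the injections,*
$$\big|\mathbb E[\Psi\mid\pi,\pi']\big|\le\prod_{\ell<L}\big(1+(1+P_\ell)^{8r}\big)^{|I_\ell|}\,(1+\mu^2)^{|I_{\ell+1}|}.$$

*Proof.* Fix $F$. Each $e\in F$ belongs to one group under $\theta$ and to one under $\theta'$. Call $e$ *isolated* if neither group contains another slot of $F$.

If $e$ is isolated, then $\psi_e$ is independent of all other factors. Its two symbols are independent and uniform on $\alpha_x^\perp$ and $\alpha_{x'}^\perp$, where $x$ and $x'$ are its two targets.

- If $x\ne x'$, these hyperplanes are distinct. The symbols agree with probability $1/P_\ell$, so $\mathbb E\psi_e=0$.
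- If $x=x'$, the symbols agree with probability $\mu/P_\ell$, so $\mathbb E\psi_e=\mu-1$. In this case $x\in I_{\ell+1}$.

For non-isolated slots we use $|\psi_e|\le P_\ell$. We now sum these bounds over $F$, one layer at a time.

Let $J\subseteq I_\ell$ be the set of indices $j$ occurring in the layer-$\ell$ slots of $F$. Then $|J|\le D$. By Lemma 4.6, applied to both secrets, the non-isolated slots lie in a set of size at most $8r|J|$ that is determined by $J$. Summing over subsets of that set, and then over $J$, gives at most
$$\sum_{J\subseteq I_\ell}(1+P_\ell)^{8r|J|}=\big(1+(1+P_\ell)^{8r}\big)^{|I_\ell|}.$$

In a nonzero term, the isolated slots of layer $\ell$ have distinct targets in $I_{\ell+1}$. Each target has $\mu$ possible slots, each of weight at most $\mu$. So the isolated slots contribute at most $(1+\mu^2)^{|I_{\ell+1}|}$. □

*Proof of Theorem 4.4.* Under $\mathbb P_0$, the whitened samples are standard Gaussian and independent of $T$. Under $\mathbb P_1$, Lemma 4.8 shows that they are independent of $T$ given $\theta$. Since $\mathcal V$ is a tensor product, Fact 2.1 gives
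$$\|\bar L^{\mathcal V}\|^2=\mathbb E_{\theta,\theta'}\big[\Psi\,\varphi(\langle\hat z_\theta,\hat z_{\theta'}\rangle)\big].$$

As $m/2+D\le K$, the coefficient of $t^{2j}$ in $\varphi$ is at most $K^j/j!$. It follows that $\varphi$ is $p^D$-Lipschitz on $[-1,1]$, and that
$$0\le\varphi(|I_L|/K)\le e^{|I_L|^2/K}\le e^{|I_L|}.$$

A secret plants at most $L\mu K\le p$ slots, and $P_\ell\le N_\ell\le p$. Thus $|\Psi|\le(1+p^2)^D\le p^{3D}$. By Lemma 4.8, replacing the argument of $\varphi$ by $|I_L|/K$ changes the expectation by at most $3p^{4D+2}/\Lambda^2=o(1)$.

After this replacement, the factor $\varphi$ depends only on the injections. Lemma 4.9 and the independence of the layers give
$$\|\bar L^{\mathcal V}\|^2\le o(1)+\prod_{\ell=0}^L\mathbb E\,\lambda_\ell^{|I_\ell|},$$
where
$$\lambda_\ell=(1+\mu^2)\big(1+(1+P_\ell)^{8r}\big)\quad(\ell<L),\qquad\lambda_L=e(1+\mu^2).$$

A fixed set of size $s$ lies in $S_\ell$ with probability at most $(K_\ell/N_\ell)^s$. Expanding $\lambda^{|I_\ell|}=\sum_{J\subseteq I_\ell}(\lambda-1)^{|J|}$, we get
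$$\mathbb E\,\lambda_\ell^{|I_\ell|}\le(1+\lambda_\ell K_\ell/N_\ell)^{K_\ell}\le\exp(\lambda_\ell K_\ell^2/N_\ell).$$

For $\ell<L$, the choice of parameters gives
$$\lambda_\ell K_\ell^2\le\mu^{16rh_{\ell+1}+3+2a_L}\le\mu^{(16r+1)h_{\ell+1}},\qquad N_\ell\ge\mu^{20rh_{\ell+1}}.$$
For the last layer, $\lambda_LK^2\le\mu^3K^2$ and $N_L\ge K^5$. So $\lambda_\ell K_\ell^2/N_\ell\le1/\mu$ for every $\ell$, and
$$\|\bar L^{\mathcal V}\|^2\le o(1)+e^{(L+1)/\mu}=1+o(1).$$
Together with Lemma 4.7 and (2.1), this proves the theorem. □

## 5 Beyond the threshold theorem

### 5.1 Support estimation

**Theorem 5.1.** *Let $1/2<\kappa<1$ and $\nu=\lceil\pi/\arccos(1/(2\kappa))\rceil-3$. The graph of any $\Theta\in\mathcal G(p,d,\kappa)$ can be recovered from $m=O((d+1)^{2\nu}\log p)$ samples in time $\mathrm{poly}(p,m)$, with probability at least $1-1/p$. In particular, $O(d^2\log p)$ samples suffice when $\kappa\ge1/\sqrt2$.*

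*Proof.* For the analysis, rescale $\Theta$ to unit diagonal and write $\Sigma=\Theta^{-1}$. On an induced path with $n$ vertices, change signs so that all edge entries are negative. The test vector with entries $\sin(\pi i/(n+1))$ shows that $2\kappa\cos(\pi/(n+1))<1$. Hence $n-1\le\nu$. Every component therefore has diameter at most $\nu$, and size at most $s=(d+1)^\nu$.

For disjoint sets $A,A'$, let $\varrho(A,A')$ be the largest correlation between a linear form in $X_A$ and a linear form in $X_{A'}$. Let $\hat\varrho$ be its empirical version, and put $\tau(A,A')=\sqrt{|A||A'|}/s$.

Start from the partition into singletons. Merge any two parts with $|A|+|A'|\le s$ and $\hat\varrho>\tau/8$, until no such pair remains.

By Fact 2.2, we may assume $\eta_U\le\sqrt{|U|}/(100s)$ for all $|U|\le s$. Since $|A|+|A'|\le2|A||A'|$, this gives
$$|\hat\varrho-\varrho|\le3\eta_{A\cup A'}\le\tau/20.$$
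Parts in different components have $\varrho=0$, so they never merge. At termination, any two parts of the same component $U$ satisfy $\varrho\le\tau/4$.

Let $\Gamma$ be the block diagonal part of $\Sigma_{UU}$ with respect to the final partition. Split a linear form in $X_U$ along the parts, and let $\sigma_A$ be the standard deviations of the pieces. The cross terms in its variance have total magnitude at most
$$\tfrac14\Big(\sum_A\sigma_A\sqrt{|A|/s}\Big)^2\le\tfrac14\sum_A\sigma_A^2.$$
Hence $\frac34\Gamma\preceq\Sigma_{UU}\preceq\frac54\Gamma$, and so $\frac45\Gamma^{-1}\preceq\Theta_{UU}\preceq\frac43\Gamma^{-1}$.

If $i,j\in U$ lie in different parts, then $e_i+e_j$ and $e_i-e_j$ have the same $\Gamma^{-1}$-norm. Thus $(1+|\Theta_{ij}|)/(1-|\Theta_{ij}|)\le5/3$, which gives $|\Theta_{ij}|\le1/4<\kappa$. So no edge joins different parts, and the parts are exactly the components.

Finally, invert the empirical covariance of each component, normalize the result to unit diagonal, and keep the entries of magnitude above $1/4$. The relative spectral error of each covariance block is at most $1/100$, so this recovers the graph. □

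### 5.2 Perturbations that preserve the diagonal

The single-edge perturbations of [Rus21] and the signed regular graphs of [BBH+20] leave the diagonal of $\Theta$ unchanged, while ours increases it. This difference is necessary when the null matrix is given to the tester.

**Proposition 5.2.** *Suppose that $\Theta$ and $\Theta'$ in Problem 1.3 have the same diagonal. Then, for every $\kappa$ and $d$, a polynomial-time test succeeds with $O(\log p/\kappa^2)$ samples.*

*Proof.* Rescale to unit diagonal, and put $\Delta=\Theta'-\Theta$ and $M=\Delta\Theta'^{-1}\Delta\succeq0$. The covariance of $\Theta X$ is $\Theta+F$, where $F=M-\Delta$. Since $\Delta$ has zero diagonal, $F_{ii}=M_{ii}$. Therefore
$$|\Delta_{ij}|\le|F_{ij}|+\sqrt{M_{ii}M_{jj}}\le2\|F\|_{\max}.$$
Under $H_0$ we have $F=0$, and under $H_1$ we have $\|F\|_{\max}\ge\kappa/2$. Apply Lemma 2.3 with $M_0=\Theta$. □

### 5.3 Future work

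Three questions are not settled here.

1. Does Theorem 5.1 extend to $\kappa=1/2$? Theorem 4.2 still applies there, but our test needs the graph of the null in order to use it.
2. In Theorem 4.4, the matrix $\Theta$ is random and its law depends on the hypothesis. Can a single deterministic null give a superpolynomial low-degree gap?
3. Our lower bound is $\exp((\log p)^{\Omega(1)})$ samples. Are $p^{\Omega(1)}$ samples needed at polylogarithmic degree?

## 6 Conclusion

In the low-degree model, the GGM distinguishing problem has a superpolynomial information-computation gap exactly when $\kappa<1/2$. At or above $1/2$, positive definiteness makes the graph nearly a tree, and ill-conditioning costs at most a polynomial factor. Below $1/2$, the class contains arbitrary linear circuits, and a random circuit can hide a clique from low-degree tests that use $\exp(d^{\Omega(1)})$ samples.
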